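# TOTAL REWARD OPTIMALITY FOR MULTICHAIN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bias-optimal policy of a finite Markov decision process (MDP) maximizes the total expected reward once the totals are averaged over the horizon. We determine what happens without this averaging. From a difference formula for total rewards we derive necessary and sufficient conditions for an overtaking-optimal policy to exist. We then prove that existence is undecidable, even for one fixed aperiodic unichain transition law. For ergodic models the question is equivalent to the Positivity problem for linear recurrences. In contrast, the lower limit of the total reward, net of the optimal gain, can always be maximized. A linear program yields an optimal finite-memory policy, and the associated threshold problem is EXPTIME-complete.

**Keywords:** Markov decision processes, Bias optimal, Overtaking optimal, Total reward, Undecidability

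## 1. INTRODUCTION

This paper starts from the sensitivity-based treatment of bias optimality in (Cao & Zhang, 2005), where policy iteration for multichain MDPs is derived from a bias difference formula. The motivation given there is that a bias-optimal policy maximizes the total expected reward from every initial state.

That statement is true among aperiodic stationary policies. It is true among all policies if the totals are averaged over the horizon (Veinott, 1966; Denardo & Miller, 1968). Read literally, it asserts *overtaking optimality*, which can fail (Brown, 1965; Denardo & Miller, 1968). Two questions remain. For which models can the total reward be maximized in this sense? In the other models, what is the largest total reward that one policy can secure on all long horizons?

Existing works on the first question give sufficient conditions (Denardo & Rothblum, 1979; Leizarowitz, 1996), generic existence results (Leizarowitz & Zaslavski, 2007) and counterexamples (Nowak & Vega-Amaya, 1999). A recent discussion is in (Jonsson, 2023). We know of no earlier necessary and sufficient condition, or decidability result, for general finite models. Piribauer and Baier (2024) showed that several other MDP problems are at least as hard as the Positivity problem. For the second question, dynamic programming does not apply directly, because the optimal value need not satisfy Bellman's equation (Bertsekas & Yu, 2016).

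We make three contributions. First, we characterize the finite multichain MDPs that have an overtaking-optimal policy. Second, we prove that no algorithm recognizes these models, so every decidable sufficient condition misses some of them. For ergodic models we identify the exact difficulty of the question. Third, we answer the second question for every finite MDP: an optimal policy exists, we construct it, and we determine the complexity of the problem.

Section 2 collects the known facts that we use. Section 3 derives the difference formula and the overtaking optimality conditions. Section 4 proves undecidability. Section 5 gives the algorithm for the lower limit. Section 6 treats ergodic models, and Section 7 concludes.

## 2. FUNDAMENTAL THEORY

Consider an MDP with a state space $S$ of size $M$, finite action sets $A_i$, transition probabilities $p_a(i,j)$ and rewards $r(i,a)$. Write $P_af(i)=\sum_jp_a(i,j)f(j)$, and let $\|\cdot\|$ be the maximum norm. A policy $\pi$ may be randomized and history dependent. The letter $d$ denotes a stationary deterministic policy, with transition matrix $P_d$. In computational statements all data are rational.

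The total reward over $N$ steps is
$$V_N^\pi(s)=E_s^\pi\sum_{n=0}^{N-1}r(X_n,A_n).$$
A policy $\pi^*$ is *overtaking optimal* if
$$\liminf_{N\to\infty}\,[V_N^{\pi^*}(s)-V_N^\pi(s)]\ge0\quad\text{for all }\pi\text{ and }s.$$

Let $\eta$ be the optimal gain and $g$ the optimal bias. Define
$$\gamma(i,a)=\eta(i)-P_a\eta(i),\qquad \delta(i,a)=\eta(i)+g(i)-r(i,a)-P_ag(i),$$
and $B_i=\{a:\gamma(i,a)=0\}$. A pair $(i,a)$ is *conserving* if $\gamma(i,a)=\delta(i,a)=0$.

The multichain optimality equations give $\gamma\ge0$, and $\delta(i,a)\ge0$ for $a\in B_i$. A bias-optimal policy $d$ exists. It uses only conserving pairs, and the Cesàro limit of $P_d^Ng$ is zero (Veinott, 1966; Puterman, 1994; Cao & Zhang, 2005).

We measure total rewards by the *excess*
$$U_N^\pi(s)=V_N^\pi(s)-N\eta(s)-g(s).$$
The optimal $\beta$-discounted reward is $\eta/(1-\beta)+g+o(1)$ as $\beta\uparrow1$ (Blackwell, 1962). Summation by parts therefore gives, for every $\pi$,
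$$\limsup_{\beta\uparrow1}\,(1-\beta)\sum_{N\ge1}\beta^{N-1}U_N^\pi(s)\le0.\tag{1}$$

An *end component* is a nonempty set of state-action pairs whose transitions stay among its states and form a strongly connected graph on them. Under any policy, the pairs used infinitely often form an end component almost surely (de Alfaro, 1997).

By a *component* we mean a maximal end component of conserving pairs. Distinct components have disjoint state sets. Their pairs are called *internal*. Let $R$ be the set of their states, and let $I_i$ be the set of internal actions at $i\in R$.

Put $\Lambda=\operatorname{lcm}(1,\dots,M)$. For every stochastic matrix $P$ of order at most $M$, the powers $P^{m\Lambda}$ converge as $m\to\infty$.

Our constructions use rewards generated by a *potential* $h:S\to\mathbb R$:
$$r(i,a)=P_ah(i)-h(i),\qquad\text{so that}\qquad V_N^\pi(s)=E_s^\pi h(X_N)-h(s).\tag{2}$$

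## 3. TOTAL REWARD DIFFERENCE

Write $\gamma_n=\gamma(X_n,A_n)$ and $\delta_n=\delta(X_n,A_n)$. Call $\pi$ *admissible* at $s$ if $\gamma_n=0$ almost surely for all $n$ and its *loss* $L=\sum_nE_s^\pi\delta_n$ is finite.

**Lemma 1.** For every $\pi$ and $s$,
$$U_N^\pi(s)=-E_s^\pi g(X_N)-\sum_{n<N}E_s^\pi[\delta_n+(N-1-n)\gamma_n].\tag{3}$$
If $\pi$ is not admissible, then $U_N^\pi(s)\to-\infty$. If it is admissible, then almost surely it eventually uses only the internal pairs of one component.

*Proof.* Sum the identity $r(i,a)=\eta(i)+g(i)-P_ag(i)-\delta(i,a)$ along the process, and use $E\eta(X_n)=\eta(s)-\sum_{m<n}E\gamma_m$. This gives (3), and also $\sum_nE\gamma_n\le2\|\eta\|$.

Choose $c\ge0$ with $\delta\ge-c\gamma$. If $E\gamma_m>0$ for some $m$, then for $N>m$,
$$U_N^\pi(s)\le\|g\|+2c\|\eta\|-(N-1-m)E\gamma_m,$$
which tends to $-\infty$. If all $\gamma_n$ vanish and $L=\infty$, divergence follows directly from (3).

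An admissible policy uses nonconserving pairs only finitely often, almost surely. The last assertion then follows from the end component property. □

Fix a bias-optimal policy $d$, and define the $\Lambda$-periodic sequence
$$u_k=-\lim_{m\to\infty}P_d^{k+m\Lambda}g.$$
By (3), $U_N^d=u_N+o(1)$. The mean of $u_k$ over a period is zero.

A competitor of $d$ can use internal actions at no loss to make $-Eg(X_N)$ large at selected horizons. To measure this effect, define on $R$
$$f_0=-g,\qquad f_{N+1}(i)=\max_{a\in I_i}P_af_N(i).\tag{4}$$
Let $\bar P$ be the transition matrix on $R$ obtained by choosing internal actions uniformly at random. Put $\Pi=\lim_m\bar P^{m\Lambda}$.

**Lemma 2.** There is a $\Lambda$-periodic sequence $\varphi_k$ with $f_N-\varphi_N\to0$. It satisfies
$$P_a\varphi_k(i)=\varphi_{k+1}(i)\quad\text{for every internal pair }(i,a).\tag{5}$$
Moreover, $\Pi f_{k+m\Lambda}$ is nondecreasing in $m$ and converges to $\varphi_k$.

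*Proof.* We have $\|f_N\|\le\|g\|$ and $e_N:=f_{N+1}-\bar Pf_N\ge0$. The matrix $\bar P$ is irreducible on each component, so it has a strictly positive stationary distribution $\theta$. The sum $\sum_N\theta e_N$ telescopes and is at most $2\|g\|$. Hence $\sum_N\|e_N\|<\infty$.

Now
$$\|f_{N+m\Lambda}-\bar P^{m\Lambda}f_N\|\le\sum_{n\ge N}\|e_n\|.$$
Since $\bar P^{m\Lambda}$ converges, $f_N$ is Cauchy along each residue class modulo $\Lambda$.

The limits satisfy $\varphi_{k+1}(i)=\max_{a\in I_i}P_a\varphi_k(i)=\bar P\varphi_k(i)$. The maximum equals the average, which proves (5). Finally, $\Pi f_{N+\Lambda}\ge\Pi\bar P^\Lambda f_N=\Pi f_N$, and $\Pi\varphi_k=\varphi_k$. □

The convergence in Lemma 2 is a case of the asymptotic periodicity of value iteration (Schweitzer & Federgruen, 1977). By (5), aiming at one horizon does not reduce what can be obtained at a much later one. This leads to the optimality conditions.

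**Theorem 1.** Let $d$ be any bias-optimal policy. The following are equivalent.

(a) An overtaking-optimal policy exists.

(b) The policy $d$ is overtaking optimal.

(c) For all $k$,
$$u_{k+1}(i)\ge P_au_k(i)-\delta(i,a),\qquad i\in S,\ a\in B_i,\tag{6}$$
$$u_k(i)\ge\varphi_k(i),\qquad i\in R.\tag{7}$$

*Proof.* Clearly (b) implies (a).

*(a) implies (c).* Let $\pi^*$ be overtaking optimal, and fix $i$. Comparison with $d$ gives $\liminf_N[U_N^{\pi^*}(i)-u_N(i)]\ge0$. Along each residue class modulo $\Lambda$ this lower limit must be zero. Otherwise (1) would fail, since $u$ has mean zero.

Thus for each $k$ there is an infinite set $\mathcal N_k$ of horizons $N\equiv k$ along which $U_N^{\pi^*}(i)\to u_k(i)$. No policy has an excess whose upper limit along $\mathcal N_k$ exceeds $u_k(i)$.

The policy that takes $a\in B_i$ once and then follows $d$ has excess $P_au_{N-1}(i)-\delta(i,a)+o(1)$. This proves (6).

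For $i\in R$, put $N_0=0$ and choose $N_1<N_2<\cdots$ in $\mathcal N_k$ with gaps tending to infinity. At each time $n\in[N_{l-1},N_l)$, take an internal action attaining the maximum that defines $f_{N_l-n}(X_n)$. By (3) and Lemma 2, the excess at time $N_l$ is
$$Ef_{N_l-N_{l-1}}(X_{N_{l-1}})=E\varphi_{N_l-N_{l-1}}(X_{N_{l-1}})+o(1)=\varphi_k(i)+o(1).$$
This proves (7).

*(c) implies (b).* By Lemma 1 we need only consider a policy $\pi$ that is admissible at $s$. Let $\epsilon_T$ be the probability that it uses a noninternal pair at some time $n\ge T$. Then $\epsilon_T\to0$.

On the event $X_T\in R$, modify $\pi$ so that it uses only internal actions from the first time $n\ge T$ at which it would use another action. Outside an event of probability $\epsilon_T$, we have $X_T\in R$ and the two processes coincide. Hence, for fixed $T$ and $N\to\infty$,
$$\begin{aligned}-Eg(X_N)&\le E[f_{N-T}(X_T);\,X_T\in R]+2\|g\|\epsilon_T\\&\le Eu_{N-T}(X_T)+3\|g\|\epsilon_T+o(1),\end{aligned}$$
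where the second line uses Lemma 2 and (7). Applying (6) $T$ times gives
$$Eu_{N-T}(X_T)-\sum_{n<T}E\delta_n\le u_N(s).$$
Together with (3), these inequalities give $\limsup_N[U_N^\pi(s)-u_N(s)]\le3\|g\|\epsilon_T$. Let $T\to\infty$. □

The competitors used to prove (c) are deterministic Markov policies. The theorem is therefore unchanged if only such policies are allowed.

Theorem 1 contains a sufficient condition of the classical kind. Suppose that each state of $R$ has just one internal action and that all components are aperiodic. The recurrent classes of $d$ are then components, so $u=0$ and (6) holds. Also $\varphi$ is the limiting excess of the internal policy, so (7) follows from (1).

## 4. UNDECIDABILITY

Condition (6) is a finite system of rational inequalities. We now show that condition (7) cannot be checked by any algorithm.

For $\alpha\in\mathbb Q^K$ and small $\varepsilon>0$, define a probability vector on $\{0,\dots,K\}$ by
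$$\mu_\alpha(j)=\frac1{K+1}+\varepsilon\alpha_j\quad(j\ge1),\qquad \mu_\alpha(0)=\frac1{K+1}-\varepsilon\sum_j\alpha_j.$$
If $\bar x$ denotes the mean of the entries of $x$, then
$$\mu_\alpha x=\bar x+\varepsilon\sum_{j\ge1}\alpha_j\,[x(j)-x(0)].\tag{8}$$

This way of representing signed coefficients goes back to Turakainen (1969); see also (Akshay et al., 2015). Balaji et al. (2019) use a related common offset for value iteration. It is also well known that piecewise linear recursions can simulate machines (Siegelmann & Sontag, 1995).

These ideas control only the differences $x(j)-x(0)$. Condition (7) concerns the common offset, which accumulates a contribution from every step of the computation. We therefore build a simulation that predicts its own contributions and cancels them in advance.

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and it halts when there is none. Such programs simulate register machines. In particular, there is a fixed program whose set of halting inputs is complete among the recursively enumerable (r.e.) sets (Conway, 1987). Fix this program.

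**Lemma 3.** There is a fixed transition law on a set $\{0,\dots,K\}$, with positive rational probabilities and at most two actions per state, that has the following property. From an integer $c_0\ge1$ one can compute a rational vector $x_0$ such that the recursion
$$x_{n+1}(i)=\max_aP_ax_n(i)$$
has $x_n(0)>0$ for some $n$ if and only if the program halts on $c_0$.

*Proof.* *Step 1: a machine that works in rounds.* Let $m$ be the product of the denominators in the program. The fraction applied to $c$ depends only on $j=c\bmod m$. Call it $\rho_j$ and put $\chi_j=1$. If no fraction applies, put $\rho_j=1$ and $\chi_j=0$.

The machine has a control state $\sigma=(j,k,l)\in\mathbb Z_m^3$, registers $\xi,\zeta,\omega\in[0,1]$, and a flag $e=1\{\xi=1\}$. Put
$$\Delta=\lfloor\rho_j(k+1)\rfloor-\lfloor\rho_jk\rfloor.$$
This is well defined for $k\in\mathbb Z_m$ because $m\rho_j$ is an integer. With a parameter $\varepsilon\in(0,1)$ to be fixed below, one step is
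$$\begin{array}{lll}e=0:&\sigma\to(j,\,k+1,\,l+\Delta),&(\xi,\zeta,\omega)\to(2\xi,\ 2^{-\Delta}\zeta,\ \chi_j\varepsilon^\Delta\omega),\\[2pt] e=1:&\sigma\to(l,0,0),&(\xi,\zeta,\omega)\to(\zeta,1,1).\end{array}\tag{9}$$
Start at time $-1$ with $\sigma=(0,0,c_0\bmod m)$ and $(\xi,\zeta,\omega)=(1,2^{-c_0},\varepsilon^{c_0})$.

Suppose that at time $\tau$ we have $e=1$, $\zeta=2^{-c}$ and $l\equiv c$, with $c\ge1$. The flag is next equal to one at time $\tau'=\tau+c+1$. We call $\tau+1,\dots,\tau'$ a *round with input $c$*. The increments $\Delta$ made in this round sum to $c'=\rho_jc\ge1$, where $j=c\bmod m$. At time $\tau'$ we therefore have
$$\zeta=2^{-c'},\qquad l\equiv c',\qquad\omega=\chi_j\varepsilon^{c'}.\tag{10}$$
Thus the inputs of successive rounds follow the program until it halts, and they are constant afterwards.

*Step 2: a recursion with maxima.* For $t\ge0$, let $y_t$ be the vector with the following coordinates:

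- the constant $1$;
- the flag $e_t$;
- the products $1\{\sigma_{t-1}=\sigma,\ e_{t-1}=e\}\,z_{t-1}$, for all $\sigma$, all $e\in\{0,1\}$ and all $z\in\{1,\xi,\zeta,\omega\}$, except those with $(e,z)=(1,\omega)$;
- the number $-(2+\xi_{t-1}+\zeta_{t-1}+\omega_{t-1})$.

Its dimension $K$ depends only on the program. Because of the omitted products,
$$\sum_{i=1}^Ky_t(i)=e_t-e_{t-1}\omega_{t-1}.\tag{11}$$

By (9), the indicators $1\{\sigma_t=\sigma\}$ and the registers at time $t$ are linear forms in the product coordinates of $y_t$, with coefficients in $[0,2]$. The omitted products are not needed, since $\omega$ is reset when $e=1$. Furthermore,
$$1\{\sigma_t=\sigma,\ e_t=e\}\,z_t=\max\{0,\ z_t-1+1\{\sigma_t=\sigma\}-|e-e_t|\},$$
$$e_{t+1}=\max\{0,\ 4\xi_t-1-3e_t\}.$$
In the first identity, $|e-e_t|$ is either $e_t$ or $1-e_t$, so it is linear in $y_t$. The second holds because $\xi_t$ is a power of $1/2$, and $e_{t+1}=1$ exactly when $\xi_t=1/2$.

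The other two coordinates of $y_{t+1}$ are linear in $y_t$. Hence
$$y_{t+1}(i)=\max\{\alpha_i\cdot y_t,\ \alpha_i'\cdot y_t\},\qquad 1\le i\le K.$$
The vectors $\alpha_i,\alpha_i'$ do not depend on $c_0$. For every $\varepsilon\in(0,1)$, their entries have absolute value at most $8$.

*Step 3: the transition law.* Fix $\varepsilon=1/(16K(K+1))$. State $0$ has one action, with the uniform transition law. State $i\ge1$ has two actions, with laws $\mu_{\alpha_i}$ and $\mu_{\alpha_i'}$. All these probabilities are positive.

Put $x_0(0)=0$ and $x_0(i)=y_0(i)$ for $i\ge1$. Induction using (8) and (11) gives
$$x_n(i)=x_n(0)+\varepsilon^ny_n(i),\qquad (K+1)\,x_n(0)=\sum_{t=0}^{n-1}\varepsilon^t(e_t-e_{t-1}\omega_{t-1}).\tag{12}$$

A round $\tau+1,\dots,\tau'$ with input $c$ contributes only two terms to the last sum: $-\varepsilon^{\tau+1}\omega_\tau$ at its beginning, and $\varepsilon^{\tau'}=\varepsilon^{\tau+1+c}$ at its end.

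If the program never halts, then $\omega_\tau=\varepsilon^c$ for every round, by the initialization and (10). The two terms cancel, and the negative one comes first. Thus $x_n(0)\le0$ for all $n$.

If the program halts, there is a first round with $\omega_\tau=0$. Each earlier round contributes zero in total, and this one contributes $\varepsilon^{\tau'}$. Thus $x_{\tau'+1}(0)>0$. □

**Theorem 2.** It is undecidable whether a finite MDP has an overtaking-optimal policy. More precisely, the problem is co-r.e.-complete. This remains true when only the rewards vary and the transition law is a certain fixed one that is communicating, unichain and aperiodic, with at most two actions per state.

*Proof.* The quantities $d,\eta,g,u,\Pi$ and the components can be computed exactly. By Lemma 2, (7) fails if and only if $\Pi f_N(i)>u_N(i)$ for some $N$ and $i\in R$. By Theorem 1, nonexistence is therefore r.e.

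For hardness, call the states of Lemma 3 the *core*, and add two states $*$ and $\circ$. Every action moves to $*$ with probability $1/2$. With the remaining probability the move is as follows:

- from $*$, to $*$ under the action *wait* and to $\circ$ under the action *enter*;
- from $\circ$, to $0$;
- from a core state, according to the chosen action of Lemma 3.

This law has the stated properties. Define rewards by (2), with
$$h(*)=0,\qquad h(\circ)=-\|x_0\|,\qquad h=x_0\ \text{on the core}.$$

A stationary policy with steady-state distribution $\theta$ has gain zero and bias $\theta h-h$. Flow balance gives $\theta(\text{core})=\theta(\circ)$. Hence $\theta h\le0$, with equality if the policy waits. It follows that $g=-h$ and $u=0$. Every pair is conserving, and all pairs together form one aperiodic component.

In particular, (6) holds. Since $\varphi_k=\Pi\varphi_k$ and (5) holds, $\varphi$ is the constant $\lim_Nf_N(*)$. We have $f_0(*)=0$, $f_0(\circ)\le0$ and
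$$f_{N+1}(*)=\max\{f_N(*),\ \tfrac12f_N(*)+\tfrac12f_N(\circ)\}.$$
So (7) holds if and only if $f_N(*)=0$ for all $N$.

As long as the value at $*$ stays zero, (4) gives $f_n=2^{-n}x_n$ on the core and $f_{n+1}(\circ)=2^{-n-1}x_n(0)$. It therefore stays zero forever exactly when $x_n(0)\le0$ for all $n$. By Lemma 3 and Theorem 1, an overtaking-optimal policy exists if and only if the program does not halt on $c_0$. □

In these models the waiting policies are always bias optimal. It is thus undecidable whether a *given* bias-optimal policy maximizes the total reward in the overtaking sense.

The same models have $V_N^\pi(*)\le f_N(*)\le\varphi$, and the policy used to prove (7) attains $\varphi$ along a subsequence. Hence it is also undecidable whether some policy has $\limsup_NV_N^\pi(s)>0$. The lower limit behaves differently, as we show next.

## 5. LINEAR PROGRAMMING ALGORITHM

Fix an initial state $s$ and a periodic benchmark sequence $b_N$. We maximize
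$$J(\pi)=\liminf_{N\to\infty}\,[U_N^\pi(s)-b_N].$$
For $b=0$, this is the excess that $\pi$ secures on all long horizons.

Bias-optimal policies need not solve this problem, as a variant of the Denardo–Miller example shows. Let two states alternate, with rewards $-1$ and $1$. From $s$, one action earns $1$ and leads to the first state. Another earns $-1/2$ and leads to the second. The resulting totals are
$$1,\ 0,\ 1,\ 0,\ \dots\qquad\text{and}\qquad-\tfrac12,\ \tfrac12,\ -\tfrac12,\ \tfrac12,\ \dots$$
Only the first action is bias optimal, and it secures $0$. A fair coin between the two actions secures $1/4$.

The *period* $p$ of a component $C$ is the greatest common divisor of the cycle lengths in its graph. Choose an index $c(i)\in\mathbb Z_p$ on its states that increases by one along every internal transition. Let $q$ be the least common multiple of the periods of all components. Let $Q$ be a common multiple of $q$ and the period of $b$.

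For a state $i$ of $C$, define the *label*
$$\ell(i,k)=(C,\ c(i)-k\bmod p).$$
States outside $R$ receive one extra label $\emptyset$. The label $\ell(X_n,n)$ does not change under internal transitions.

For $k\in\mathbb Z_Q$, introduce nonnegative variables $y_k(i,a)$ for $a\in B_i$, $\sigma_k(i)$ for $i\in S$, and $x_k(i,a)$ for internal pairs. Write $y_k(i)$ and $x_k(i)$ for their sums over $a$. The linear program maximizes $v$ subject to
$$y_k(j)+\sigma_k(j)=1\{(j,k)=(s,0)\}+\sum_{i,a}y_{k-1}(i,a)p_a(i,j),\tag{13}$$
$$x_k(j)=\sum_{i,a}x_{k-1}(i,a)p_a(i,j),\tag{14}$$
$$\sum_{(i,k):\,\ell(i,k)=\ell}\sigma_k(i)=\sum_{i\in R:\,\ell(i,0)=\ell}x_0(i),\tag{15}$$
$$v\le-\sum_{l,i,a}\delta(i,a)y_l(i,a)-\sum_ig(i)x_k(i)-b_k,\tag{16}$$
for all states $j$, residues $k$ and labels $\ell$. Denote the common value in (15) by $\lambda_\ell$. By (14), the mass of label $\ell$ under $x_k$ equals $\lambda_\ell$ for every $k$.

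The split into transient and recurrent flows follows Hordijk and Kallenberg (1979), and randomized switching between them follows Brázdil et al. (2014). Here the distribution at each time must also be controlled. This is the purpose of the labels and of step 3 in the following *Total Reward Algorithm*.

1. Compute $\eta$, $g$ and the components. Solve (13)–(16), and put $Q'=Q\Lambda$.
2. (Transient stage) In state $i$ at time $n\equiv k\pmod Q$, take action $a$ with probability $y_k(i,a)/[y_k(i)+\sigma_k(i)]$. With the remaining probability, or if the denominator is zero, pass at once to step 3.
3. (Alignment stage) If the current label is $\ell$, draw $(j,l)\in R\times\mathbb Z_{Q'}$ with probability $x_l(j)\,1\{\ell(j,l)=\ell\}/(Q'\lambda_\ell)$. Use uniformly random internal actions until $X_n=j$ and $n\equiv l\pmod{Q'}$.
4. (Periodic stage) From then on, take action $a$ in state $i$ at time $n$ with probability $x_n(i,a)/x_n(i)$. Use a fixed internal action where $x_n(i)=0$.

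**Theorem 3.** For every finite MDP, initial state and periodic benchmark, the maximum of $J$ over all policies exists and equals the value of the linear program. It is attained by the finite-memory policy in steps 2–4.

*Proof.* We first show that every admissible $\pi$ gives a feasible point with $v=J(\pi)$. All other policies have $J=-\infty$, by Lemma 1.

By the same lemma, $\ell(X_n,n)$ is almost surely eventually constant and different from $\emptyset$. Let $\lambda$ be the law of its limit. For each $k$, form the Cesàro averages of the laws of $(X_n,A_n)$ over $n\equiv k\pmod Q$. Let $x_k$ be their limits along a common subsequence. These limits are supported on internal pairs and satisfy (14). They make the right side of (15) equal to $\lambda_\ell$.

For every $T$, a nonnegative solution of (13) is
$$y_k^T(i,a)=\sum_{n<T,\ n\equiv k}\Pr(X_n=i,A_n=a),\qquad \sigma_k^T(i)=1\{T\equiv k\}\Pr(X_T=i).$$
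Map each nonnegative solution of (13) to the vector consisting of $\sum\delta y$ and the left sides of (15). The image is a polyhedron, so it is closed. The images of $(y^T,\sigma^T)$ converge to $(L,\lambda)$, where $L$ is the loss of $\pi$. Hence some $(y,\sigma)$ satisfies (13), (15) and $\sum\delta y=L$.

By (3), the right side of (16) is now a limit of averages of $U_N^\pi(s)-b_N$ over $N\equiv k$. It is therefore at least $J(\pi)$, as required.

In particular, the program is feasible. Summing (13) gives $\sum_{k,i}\sigma_k(i)=1$, so each $x_k$ is a probability distribution. Thus $v\le\|g\|+\|b\|$, and an optimal solution exists. It remains to show that the policy built from it has $J\ge v$.

*Step 2.* The expected numbers of visits to the pairs $(i,k)$ form the least nonnegative solution of the flow equations of this stage. By (13), $y_k(i)+\sigma_k(i)$ is also a solution. The stage therefore ends almost surely, its expected action counts are at most $y$, and its exit law is at most $\sigma$. Both the exit law and $\sigma$ have mass one, so they are equal. The later stages use only internal actions, so the policy is admissible with loss at most $\sum\delta y$.

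*Step 3.* In a component of period $p$, there are paths from $i$ to $j$ of every sufficiently large length congruent to $c(j)-c(i)$ modulo $p$. The target can thus be reached from every element of $R\times\mathbb Z_{Q'}$ with the same label. Hence it is reached almost surely. The time $\tau$ at which step 4 starts satisfies
$$\Pr(X_\tau=j,\ \tau\equiv l\bmod Q')=x_l(j)/Q'.$$

*Step 4.* Let $\Phi_{n,N}$ be the transition matrix of this stage from time $n$ to time $N$. Regarding $x_n(\cdot)$ as a row vector, (14) gives $x_n\Phi_{n,N}=x_N$. The powers of $\Phi_{l,l+Q'}=(\Phi_{l,l+Q})^\Lambda$ converge. Consequently $\Phi_{n,N}-\Phi_{l,N}\to0$ as $N\to\infty$ whenever $n\equiv l\pmod{Q'}$.

Conditioning on $(\tau,X_\tau)$ and using dominated convergence, we find that the law of $X_N$ is
$$\frac1{Q'}\sum_{l=0}^{Q'-1}x_l\Phi_{l,N}+o(1)=x_N+o(1).$$
Now (3) and (16) give $J\ge v$. □

The sequence $\sup_\pi V_N^\pi(s)-N\eta(s)$ is asymptotically periodic (Schweitzer & Federgruen, 1977). Take its periodic limit as the benchmark. Theorem 3 then shows that some finite-memory policy minimizes
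$$\limsup_N\,[\sup_{\pi'}V_N^{\pi'}(s)-V_N^\pi(s)].$$
This is the opportunity cost of not knowing the horizon (Flynn, 1980).

For $b=0$, the program has size polynomial in the input and in $q$. The next theorem shows that no algorithm can be polynomial in the input alone.

We use the following result of Balaji et al. (2019). Given an MDP, a rational discount factor $\beta\in(0,1)$, a horizon $H$ in binary and a pair $(s_0,a_0)$, it is EXPTIME-complete to decide whether some optimal $H$-step policy from $s_0$ begins with $a_0$.

**Theorem 4.** Deciding whether some policy has $\liminf_NV_N^\pi(s)\ge0$ is EXPTIME-complete.

*Proof.* If $\eta(s)\ne0$, its sign decides the question. Otherwise apply Theorem 3 with $b=0$ and $Q=q$, and test whether $v\ge-g(s)$. The periods sum to at most $M$, so $q\le2^M$. This proves membership.

For hardness, take an instance of the finite-horizon problem. Let $m_1,\dots,m_k$ be the shortest initial list of primes whose product $Q$ exceeds $H$. Such prime cycles are a standard way to count to a large number (Stockmeyer & Meyer, 1973). After a positive affine change, which preserves optimal actions, the rewards lie in $[0,1/Q]$.

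For $t\in\mathbb Z_Q$, introduce variables $v_t(i),\nu_t(i,a),\kappa_t\in[0,1]$. At every $t\ne0$ require
$$v_t(i)\ge r(i,a)+\beta P_av_{t-1}(i),$$
$$\sum_a\nu_t(j,a)=\beta\sum_{i,a}\nu_{t-1}(i,a)p_a(i,j),\qquad \kappa_t=\kappa_{t-1}+\sum_{i,a}\nu_{t-1}(i,a)r(i,a).$$
At $t=0$ require that $\kappa_0=0$ and that $\nu_0$ is the unit mass at $(s_0,a_0)$. At $t=H$ require $\kappa_H\ge v_H(s_0)$.

Without the last constraint, the least possible $v_H(s_0)$ is the optimal $H$-step value. The possible values of $\kappa_H$ are the values of the Markov policies that begin with $a_0$. So the system is feasible exactly when $a_0$ is optimal.

We next make every constraint apply at all $t$. Write each equality as two inequalities, and each inequality in the form $F\ge0$. Let $D$ bound all the functions $|F|$ on the unit cube.

- If the inequality applies only at $t_0$, replace $F$ by $F+D\sum_l1\{t\not\equiv t_0\bmod m_l\}$.
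- If it applies at all $t\ne0$, replace it by the $k$ inequalities $F+D\,1\{t\equiv0\bmod m_l\}\ge0$.

By the Chinese remainder theorem, the new system is equivalent to the old one. Collect the variables at time $t$ into $z_t\in[0,1]^n$. The system has polynomially many rows $\rho=0,\dots,W-1$, each of the form
$$F_\rho(t)=\sum_{j=1}^n[a_{\rho j}z_t(j)+a'_{\rho j}z_{t-1}(j)]+\sum_{l=1}^kc_{\rho l}(t\bmod m_l)\ge0.\tag{17}$$

Construct an MDP whose initial state $s$ moves with equal probabilities to one of $n+k$ closed parts. Each part runs through $\rho=0,\dots,W-1$ in blocks $t=0,1,\dots$

- Part $j\le n$ has states $(\rho,e,e')$ with $e,e'\in\{0,1\}$, and it starts at $(0,0,0)$. At the end of a block the controller chooses a new bit $e$, and the old bit becomes $e'$. The potential is $(n+k)(a_{\rho j}e+a'_{\rho j}e')$.
- Part $n+l$ is an uncontrolled cycle with states $(\rho,\ t\bmod m_l)$. The potential is $(n+k)\,c_{\rho l}(t\bmod m_l)$.

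Put $h(s)=0$ and define rewards by (2). This MDP has polynomial size.

For a policy $\pi$, let $z_t(j)$ be the conditional probability, given part $j$, that $e=1$ in block $t$. Then
$$V^\pi_{1+tW+\rho}(s)=F_\rho(t)\qquad(t\ge1).$$
Every sequence $(z_t)_{t\ge1}$ in the cube is realized by some policy. A solution of (17) therefore gives a policy with $\liminf_NV_N^\pi(s)\ge0$.

Conversely, take such a policy. Average $z_t$ over each residue class modulo $Q$, and pass to a common convergent subsequence. The limits solve (17). □

## 6. THE ERGODIC CASE

Now assume that every stationary policy induces an irreducible aperiodic chain. Then $u=0$, so by (1) a bias-optimal policy maximizes the lower limit of the excess. The overtaking conditions also simplify.

The *Positivity problem* asks whether all terms of a given rational linear recurrence sequence are nonnegative. It is decidable up to order five (Ouaknine & Worrell, 2014) and, to our knowledge, open in general.

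**Theorem 5.** Let the MDP be ergodic, and let $d$ be bias optimal. An overtaking-optimal policy exists if and only if
$$(P_a-P_d)P_d^Ng\,(i)\ge0\quad\text{for all }N\ge0\text{ and all conserving }(i,a).\tag{18}$$
The existence problem for ergodic MDPs and the Positivity problem are many-one reducible to each other.

*Proof.* The conserving pairs form one aperiodic component. Hence $\varphi$ is a constant, and the conditions of Theorem 1 reduce to $\varphi\le0$.

Let $\theta>0$ be the steady-state distribution of $d$. We have $\theta f_0=0$ and $\theta f_N\to\varphi$. Also $\theta f_{N+1}\ge\theta P_df_N=\theta f_N$, with equality exactly when $f_{N+1}=P_df_N$. Thus $\varphi\le0$ if and only if $f_N=-P_d^Ng$ for all $N$. By (4), this is equivalent to (18).

The left sides of (18) are finitely many linear recurrence sequences. Interleaving them gives one instance of Positivity.

Conversely, write a given sequence as $z_N=\alpha\cdot G^Ny$, where $G$ is a rational $K\times K$ matrix with rows $G_i$. By prepending a term, we may assume that $z_0=1$. Choose $\varepsilon$ so small that the laws $\mu_{G_i}$ and $\mu_{-\alpha}$ are positive.

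Let $d$ use the uniform law in state $0$ and the law $\mu_{G_i}$ in state $i\ge1$. Give state $0$ one more action $a$, with law $\mu_{-\alpha}$. Define rewards by (2) with $h=(0,y)$. This MDP is ergodic, every pair is conserving, and $g+h$ is constant. By (8),
$$(P_a-P_d)P_d^Nh\,(0)=-\varepsilon^{N+1}z_N.$$

If all $z_N\ge0$, backward induction shows that $d$ maximizes $Eh(X_N)$ for every $N$. So $d$ is overtaking optimal.

If an overtaking-optimal policy exists, a bias-optimal policy must satisfy (18). The stationary policy that uses $a$ violates this condition at $N=0$, because $z_0=1$. Therefore $d$ satisfies (18), and all $z_N\ge0$. □

The bias offset of $d$ is $w=-\sum_{N\ge0}P_d^Ng$. Summing (18) over $N$ gives $P_aw(i)\le P_dw(i)$, which is the third optimality condition of (Cao & Zhang, 2005). In an ergodic model, then, bias optimality requires certain series to have nonnegative sums. Overtaking optimality requires every term of the same series to be nonnegative.

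## 7. CONCLUSION

The difference formula (3) determines when a bias-optimal policy maximizes the total reward in the overtaking sense. If one bias-optimal policy does so, they all do. Otherwise no policy does. Deciding which case holds is impossible already for aperiodic unichain models, and it is equivalent to Positivity for ergodic ones.

The lower limit criterion has an optimal policy in every finite model. That policy may have to randomize and to give up some bias, and the threshold problem is EXPTIME-complete.

Theorems 3 and 4 rely on randomized policies. We have not treated the lower limit criterion under a restriction to deterministic policies, or on infinite state spaces.
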